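# Minimizing quartically-regularised cubic polynomials with few Hessians: a near-optimal trade-off between first- and second-order evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Third-order tensor methods obtain each step from a possibly nonconvex, quartically-regularised cubic polynomial $m_3$. The QQR method of Cartis and Zhu finds an $\epsilon$-stationary point of $m_3$ in $\mathcal O(\epsilon^{-3/2})$ iterations, each of which needs a new Hessian. We give a deterministic method that works with any prescribed number of Hessians. Let $\sigma$ be the regularization parameter, $\Delta$ the initial optimality gap, and $K\asymp\sigma^{1/3}\Delta\epsilon^{-4/3}$. With $1\le h\le K$ Hessians, the method uses $\mathcal O(K^2/h)$ values and gradients, up to one logarithmic factor. In particular, the $\mathcal O(\epsilon^{-3/2})$ budget of QQR can be met with only $\mathcal O(\epsilon^{-7/6}\log\epsilon^{-1})$ Hessians and matrix factorizations. We also prove a lower bound of order $K^2/h$ for all deterministic methods, using polynomials of the form $m_3$.

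## 1 Introduction and Problem Set-up

We are interested in the unconstrained minimization of a smooth nonconvex function on $\mathbb R^n$. The adaptive regularization method AR3 [2] addresses this problem by repeatedly minimizing, locally and approximately, a model

$$m_3(s)=f_0+g^Ts+\tfrac12s^THs+\tfrac16T[s]^3+\tfrac\sigma4\|s\|^4. \tag{1}$$

Here $H$ is a symmetric matrix, $T$ is a symmetric tensor, $\sigma>0$, and the norm is Euclidean. This paper concerns the cost of that sub-problem.

### 1.1 Finding Stationary Points of $m_3$

The task is to find $s$ with $\|\nabla m_3(s)\|\le\epsilon$, starting from $s=0$. Cartis and Zhu [5] bound the number of evaluations made by their Quadratic Quartic Regularization (QQR) method by $\mathcal O(\epsilon^{-3/2})$. Their constant depends polynomially on bounds for the second and third derivatives of $m_3$.

Each QQR evaluation has two parts, whose costs can be very different. A *first-order evaluation* returns $m_3(s)$ and $\nabla m_3(s)$, and needs the vector $T[s]^2$. A *Hessian evaluation* needs the matrix $T[s]$, and is followed by a factorization. We count the two separately.

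Let $m_3(0)-\min m_3\le\Delta$, and let $L_g$ bound $\|\nabla^2m_3\|$ on the compact set $\{m_3\le m_3(0)\}$. With $L:=6\sigma$, define

$$K:=81L^{1/3}\Delta\,\epsilon^{-4/3},\qquad \Lambda:=\log\big(2+K+L_gL^{-1/3}\epsilon^{-2/3}\big). \tag{2}$$

**Our contributions are as follows.**

- For every $m_3$ and every integer $1\le h\le K$, we find an $\epsilon$-stationary point with at most $h$ Hessian evaluations and $\mathcal O(\Lambda K^2/h)$ first-order evaluations (Theorem 2.5). The hidden constant is absolute. The result holds for every function with a Lipschitz third derivative that satisfies the same bounds.
- For $1\le h\le c_0K$, where $c_0$ is an absolute constant, every deterministic method that uses at most $h$ Hessians needs $\Omega(K^2/h)$ first-order evaluations on some model (1) (Theorem 3.1).
- In dimension $n$, we obtain a method that uses only values and gradients, and needs $\mathcal O(n+\sqrt n\,K)$ of them up to a logarithm (Corollary 2.6).

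### 1.2 Related Work

The order $\epsilon^{-3/2}$ is that of cubic regularization [11]. It is also the general bound for the later sub-problem solvers of Zhu and Cartis [14, 15]. Without Hessians, Carmon, Duchi, Hinder and Sidford [3] achieve the order $\epsilon^{-5/3}$, up to a logarithm, under a Lipschitz third derivative. Lower bounds for such methods are given in [4, 12, 13]. Doikov and Grapiglia [7] reach the AR3 order $\epsilon^{-4/3}$ by differencing Hessians, at the price of a dimension-dependent factor.

The closest work is on reusing Hessians, by Doikov, Chayti and Jaggi [6] and by Adil, Bullins, Sidford and Zhang [1]. Both assume a Lipschitz Hessian. Table 1 compares the bounds. Ours improves on every other row when $h=\epsilon^{-a}$ with $1<a\le4/3$. For example, at $a=7/6$ it lowers the first-order exponent from $5/3$ to $3/2$.

| Method | Hessians | First-order evaluations |
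|---|---|---|
| QQR [5] | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| Carmon et al. [3] | $0$ | $\epsilon^{-5/3}$ |
| Doikov et al. [6] | $h\le\epsilon^{-3/2}$ | $\epsilon^{-3}/h$ |
| Adil et al. [1] | $h\le\epsilon^{-3/2}$ | $\epsilon^{-9/4}/\sqrt h$ |
| Theorem 2.5 | $h\le\epsilon^{-4/3}$ | $\epsilon^{-8/3}/h$ |

*Table 1. Orders in $\epsilon$, for fixed problem constants and without logarithms.*

### 1.3 Motivation for Our Approach

Over a distance $r$, the Hessian of $m_3$ can change by order $r$. However, the tensor cancels under reflection:

$$\nabla^2m_3(a+d)+\nabla^2m_3(a-d)=2\nabla^2m_3(a)+2\sigma(\|d\|^2I+2dd^T).$$

For convex $m_3$, this gives $\nabla^2m_3(a+d)\preceq2\nabla^2m_3(a)+6\sigma\|d\|^2I$. Cancellation of this kind underlies Nesterov's convex third-order methods [10].

We do not assume convexity. Instead we examine the reflected point, in the one direction currently needed. Either this reveals a large decrease, or the old Hessian is accurate in that direction up to a factor of two and an error of order $r^2$. In the second case it is a good preconditioner.

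We combine this test with known tools. Running an accelerated method on a proximal problem until convexity fails is due to [3]. Preconditioning an accelerated method by an old Hessian appears in [1]. The energy in Lemma 2.3 is that of [8], and the potential in Lemma 2.4 is the usual one for Nesterov's method [9].

Section 2 presents the method and its complexity, Section 3 proves the lower bound, and Section 4 concludes.

## 2 The Lazy Reflection Method

We work with any $f\in C^3(\mathbb R^n)$ that satisfies, in operator norms,

$$\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|,\quad f(0)-\inf f\le\Delta,\quad \|\nabla^2f(x)\|\le L_g\ \text{ if } f(x)\le f(0). \tag{3}$$

This includes $f=m_3$ with $L=6\sigma$.

Replace $f(x)$ by $f(\varrho x)/(L\varrho^4)$, where $\varrho=\frac13(\epsilon/L)^{1/3}$. The third derivative is now $1$-Lipschitz, the gap is at most $K$, and the goal is $\|\nabla f\|\le27$. The Hessian bound becomes $9L_gL^{-1/3}\epsilon^{-2/3}$. The algorithm and the lemmas use these units.

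Taylor's theorem gives the following facts, where $\phi(t)=f(y+tv)$ and $\|v\|=1$.

- **(T1)** $\phi(t)$ differs from its cubic Taylor polynomial at $0$ by at most $t^4/24$. In particular, $t^2\phi''(0)\ge\phi(t)+\phi(-t)-2\phi(0)-t^4/12$.
- **(T2)** $\phi''(t)\le\phi''(0)+|t\phi'''(0)|+t^2/2$. On an interval of length at most $1$, $\phi''$ is at least its smaller endpoint value minus $1/8$.
- **(T3)** $\|\nabla^2f(x+d)+\nabla^2f(x-d)-2\nabla^2f(x)\|\le\|d\|^2$.

The method has one integer parameter $\ell\ge1$. Put

$$r=2\ell,\qquad \theta=\frac1{6r},\qquad \omega=\frac{1-\theta}{1+\theta}.$$

It runs in *epochs*. An epoch uses one Hessian, taken at an *anchor* $a$, and contains at most $\ell$ *phases*. A phase starts from a *centre* $c$ and seeks a decrease of $1$.

> **Procedure Test$(y,d)$.** Let $v=d/\|d\|$, or a fixed unit vector if $d=0$.
>
> 1. Evaluate $f$ at the seven *far points* $(a+y)/2$, $b_1=2a-y$, $b_2=2y-a$, $b_1\pm rv$ and $b_2\pm rv$. If one has value at most $f(a)-\ell$, make it the anchor and go to Step 1 of Algorithm 1.
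> 2. Evaluate $f$ at the five *near points* $y$, $y\pm v/2$ and $y\pm v$. If one has value at most $f(c)-1$, make it the centre, declare the phase completed, and go to Step 2 of Algorithm 1.
> 3. Otherwise the test is *passed*, and the algorithm continues.

> **Algorithm 1 (Lazy Reflection).** Initialize $a=0$.
>
> **Step 1: New epoch.** Compute a symmetric $B$ with $\|B-\nabla^2f(a)\|\le r^2$, for instance the exact Hessian. Let $v$ be a unit eigenvector for $\lambda_{\min}(B)$. If one of $a\pm rv$ has value at most $f(a)-\ell$, make it the anchor and repeat Step 1. Otherwise set
> $$A=B+9r^2I,\qquad J=\lceil2\theta^{-1}\log(2\|A\|)\rceil,\qquad c=a.$$
>
> **Step 2: New phase.** If $\ell$ phases have been completed in this epoch, set $a=c$ and go to Step 1. Otherwise define
> $$F(x)=f(x)+16\|x-c\|^2,\qquad p(y)=-\tfrac1{36}A^{-1}\nabla F(y),\qquad x_{-1}=x_0=c.$$
> For $k=0,\dots,J-1$:
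> - set $d_k=x_k-x_{k-1}$ and $y_k=x_k+\omega d_k$;
> - call Test$(x_k,d_k)$, Test$(y_k,d_k)$ and Test$(y_k,p(y_k))$, in this order;
> - set $x_{k+1}=y_k+p(y_k)$.
>
> **Step 3: Termination.** Call Test$(x_J,p(x_J))$ and set $u=x_J+p(x_J)$. For $k=0,\dots,J-1$, call Test$(u,u-y_k)$ and Test$(y_k,u-y_k)$. Return $x_J$.

When Step 1 defines $A$, (T1) gives $\nabla^2f(a)[v]^2\ge-2\ell/r^2-r^2/12\ge-r^2$. Hence $B\succeq-2r^2I$, and

$$A\succeq7r^2I\succeq28I. \tag{4}$$

We write $\|d\|_A^2=d^TAd$.

### 2.1 Upper and Lower Bounds from an Old Hessian

Until Theorem 2.5, we consider one phase and assume that

$$f(c)\le f(a),\qquad \|c-a\|\le r-2. \tag{5}$$

Call $y$ *low* if $F(y)\le f(c)+3$. If a low point passes a test, then $f(y)>f(c)-1$, and so $\|y-c\|\le1/2$.

**Lemma 2.1 (Comparison of Hessians).** *Let $y$ be low and pass a test with unit direction $v$. Then $q:=\nabla^2f(y)[v]^2$ satisfies*

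$$\frac{\|v\|_A^2}{r^2}-31\le q\le2\|v\|_A^2-16.$$

*Proof.* Let $\psi(t)=f(a+t(y-a))-f(a)-3$. By (5), we have $\|y-a\|\le r$ and $\psi(0),\psi(1)\le0$. The expression

$$\psi(-1)+\psi(2)+16\psi(\tfrac12)-9\psi(0)-9\psi(1)$$

vanishes on cubics. Expanding about $t=1/2$ and using (T1), it is at most $\big(2(3/2)^4+18(1/2)^4\big)r^4/24\le r^4/2$.

At every far point, $f-f(a)-3>-\ell-3\ge-r^4/4$. Therefore $\psi(-1),\psi(2)\le19r^4/4$. Applying (T1) at $b_1$ and at $b_2$ gives

$$r^2\nabla^2f(b_j)[v]^2\ge-\tfrac12r^4-\tfrac{19}2r^4-\tfrac1{12}r^4\ge-11r^4.$$

Write $q_a=\nabla^2f(a)[v]^2$. Now (T3), centred first at $a$ and then at $y$, yields

$$q\le2q_a+12r^2,\qquad q_a\le2q+12r^2.$$

Since $q_a+8r^2\le\|v\|_A^2\le q_a+10r^2$, we obtain

$$q\le2\|v\|_A^2-4r^2,\qquad \|v\|_A^2\le2q+22r^2.$$

The first inequality gives the upper bound, because $r\ge2$. The near points have values above $f(y)-4$, so (T1) gives $q\ge-9$. Thus $2q\le r^2(q+9)$, and the second inequality gives the lower bound. ∎

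**Lemma 2.2 (Local bounds).**

1. *Let $y$ be low and pass Test$(y,d)$. For every multiple $e$ of $d$ with $\|e\|\le1$,*
$$F(y+e)\le F(y)+\nabla F(y)^Te+18\|e\|_A^2.$$
*If $d=p(y)$, then $\|p(y)\|\le1/9$.*
2. *Let $y$ and $y'$ be low, and let both pass tests in a direction parallel to $y'-y$. Then*
$$F(y')\ge F(y)+\nabla F(y)^T(y'-y)+18\theta^2\|y'-y\|_A^2.$$

*Proof.* **Result 1.** Assume $d\ne0$, as otherwise there is nothing to prove. Let $\phi(t)=f(y+tv)$ and $o(t)=\phi'(0)t+\phi'''(0)t^3/6$. For $t\in\{1/2,1\}$, we have $\phi(\pm t)>\phi(0)-4$. By (T1), Lemma 2.1 and (4),

$$|o(t)|\le4+\tfrac12\max\{q,0\}+\tfrac1{24}\le\|v\|_A^2.$$

The identities $3\phi'(0)=8o(\frac12)-o(1)$ and $\phi'''(0)=8o(1)-16o(\frac12)$ then give

$$|\phi'(0)|\le3\|v\|_A^2,\qquad |\phi'''(0)|\le24\|v\|_A^2.$$

By (T2), the second derivative of $F(y+tv)$ for $|t|\le1$ is at most $26\|v\|_A^2+17\le36\|v\|_A^2$. Integrating twice proves the inequality. If $d=p(y)$, then

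$$36\|p(y)\|\,\|v\|_A^2=|\nabla F(y)^Tv|\le3\|v\|_A^2+16\le4\|v\|_A^2.$$

**Result 2.** The segment $[y,y']$ has length at most $1$. By Lemma 2.1 and (T2), the second derivative of $F$ along it, in the unit direction $v$, is at least

$$\|v\|_A^2/r^2-31-\tfrac18+32\ge36\theta^2\|v\|_A^2.$$

Integrating twice finishes the proof. ∎

Suppose that Result 1 applies with $d=p(y)$, and that Result 2 applies to $y,y'$. Subtracting the two inequalities and using $\nabla F(y)=-36Ap(y)$, we find that $y^+=y+p(y)$ satisfies

$$F(y^+)-F(y')\le18\big(\|y-y'\|_A^2-\|y^+-y'\|_A^2-\theta^2\|y-y'\|_A^2\big). \tag{6}$$

### 2.2 Analysis of One Phase

**Lemma 2.3 (Bounded iterates).** *Every point $y$ at which Test$(y,\cdot)$ is called is low and satisfies $\|y-c\|\le1$. Every computed $x_k$ satisfies, with $d_k=x_k-x_{k-1}$,*

$$F(x_k)+18\|d_k\|_A^2\le f(c). \tag{7}$$

*Proof.* We use induction on $k$. Both claims hold for $x_0=c$. Suppose that they hold for $x_k$, and that $x_k$ passes a test. Then $f(x_k)>f(c)-1$, and (7) gives

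$$\|x_k-c\|\le\tfrac14,\qquad 18\|d_k\|_A^2\le1,\qquad f(c)-1<F(x_k)\le f(c). \tag{8}$$

The first and last of these also hold for $x_{k-1}$. Hence $\|d_k\|\le1/2$ and $\|y_k-c\|\le3/4$.

Apply Lemma 2.2(1) at $x_k$ with $e=\omega d_k$ and with $e=-d_k$. Adding the first inequality to $\omega$ times the second gives

$$F(y_k)\le F(x_k)+\omega\big(F(x_k)-F(x_{k-1})\big)+36\|d_k\|_A^2\le f(c)+3.$$

So $y_k$ is low. If it passes both of its tests, then (6) applies with $y=y_k$ and $y'=x_k$, and yields

$$F(x_{k+1})+18\|d_{k+1}\|_A^2\le F(x_k)+18\omega^2\|d_k\|_A^2\le f(c).$$

Also $\|x_{k+1}-c\|\le\frac12+\frac19$. This completes the induction.

Finally, if $x_J$ passes its test, then Lemma 2.2(1) gives $\|u-c\|\le\frac14+\frac19$ and

$$F(u)\le F(x_J)-18\|p(x_J)\|_A^2. \tag{9}$$

Thus $u$ is low as well. ∎

**Lemma 2.4 (Termination).** *If all tests of the phase are passed, then $\|\nabla f(x_J)\|\le27$.*

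*Proof.* Define

$$z_k=x_{k-1}+d_k/\theta,\qquad \Phi_k=F(x_k)-F(u)+18\theta^2\|z_k-u\|_A^2.$$

Use (6) at $y=y_k$ twice, with weight $1-\theta$ for $y'=x_k$ and weight $\theta$ for $y'=u$. The difference of the first two squares in (6) is affine in $y'$. So, with $\bar x=(1-\theta)x_k+\theta u$,

$$F(x_{k+1})-(1-\theta)F(x_k)-\theta F(u)\le18\big(\|y_k-\bar x\|_A^2-\|x_{k+1}-\bar x\|_A^2-\theta^3\|y_k-u\|_A^2\big).$$

The definitions of $z_k$ and $\omega$ give

$$x_{k+1}-\bar x=\theta(z_{k+1}-u),\qquad y_k-\bar x=\theta\big[(1-\theta)(z_k-u)+\theta(y_k-u)\big].$$

Convexity of $\|\cdot\|_A^2$ now implies $\Phi_{k+1}\le(1-\theta)\Phi_k$.

Since $u$ passed a test, $F(u)>f(c)-1$. By (8) and (9), it follows that $\|u-c\|_A\le(J+1)/\sqrt{18}$. Writing $t=\theta J$, we obtain $\Phi_0\le1+(t+1)^2\le8e^{t/2}$. By (9) again,

$$\frac{\|\nabla F(x_J)\|^2}{72\|A\|}\le18\|p(x_J)\|_A^2\le\Phi_J\le8e^{-t/2}\le\frac4{\|A\|}.$$

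Hence $\|\nabla F(x_J)\|\le17$, and $\|\nabla f(x_J)\|\le17+32\|x_J-c\|\le25$. ∎

### 2.3 Complexity of the Method

We return to the original units.

**Theorem 2.5.** *Let $f$ satisfy (3); in particular, $f$ may be any model (1). Algorithm 1 returns $x$ with $\|\nabla f(x)\|\le\epsilon$ and $f(x)\le f(0)$. It uses at most $1+\lfloor K/\ell\rfloor$ Hessian evaluations and*

$$\mathcal O\Big(\ell(K+1)\log\big(2+\ell+L_gL^{-1/3}\epsilon^{-2/3}\big)\Big)$$

*first-order evaluations. For an integer $1\le h\le K$, the choice $\ell=\lfloor K/h\rfloor+1$ gives*

$$\text{at most }h\text{ Hessian evaluations and }\mathcal O(\Lambda K^2/h)\text{ first-order evaluations.}$$

*The remaining work is one eigendecomposition per Hessian and $\mathcal O(n^2)$ operations per first-order evaluation. All hidden constants are absolute.*

*Proof.* We argue in the scaled units. By Lemma 2.3, a completed phase moves the centre by at most $2$. It also lowers $f$ at the centre by at least $1$. An epoch starts with $c=a$ and has at most $\ell$ phases, so (5) holds in every phase, by induction.

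An epoch that does not terminate the algorithm lowers the value at the anchor by at least $\ell$. In a terminating epoch, every phase except the last lowers the value at the centre by at least $1$. The total decrease is at most $K$. So the algorithm terminates after at most $1+\lfloor K/\ell\rfloor$ epochs and $K+1$ phases. Lemma 2.4 and (7) show that the output has the stated properties.

Each phase uses at most $J+1$ gradients and $5J+1$ tests, and each test uses twelve values. Anchors satisfy $f(a)\le f(0)$, so $\|A\|\le9L_gL^{-1/3}\epsilon^{-2/3}+10r^2$. This bounds $J$ and proves the first count. The stated choice of $\ell$ satisfies $K/\ell<h$ and $\ell\le2K/h$, which proves the second. ∎

**Corollary 2.6.** *The following bounds hold, where $\tilde{\mathcal O}$ hides the logarithm in Theorem 2.5.*

1. *For fixed $\sigma,\Delta,L_g$, it suffices to use $\mathcal O(\epsilon^{-3/2})$ first-order evaluations and $\mathcal O(\epsilon^{-7/6}\log\epsilon^{-1})$ Hessians.*
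2. *Without any Hessian evaluations, $\tilde{\mathcal O}(n+\sqrt n\,K)$ first-order evaluations suffice.*
3. *If a first-order evaluation of $m_3$ costs $\mathcal O(n^2)$ operations, for instance when $T$ has $\mathcal O(n^2)$ nonzero entries, then the total cost is $\tilde{\mathcal O}(n^3+n^{5/2}K)$. Here an eigendecomposition is counted as $\mathcal O(n^3)$ operations.*

*Proof.* For Result 1, take $h=\lceil\epsilon^{-7/6}\log\epsilon^{-1}\rceil$ with $\epsilon$ small. For Results 2 and 3, take $\ell=\lceil\sqrt n\rceil$ and form $B$ from $2n$ gradients by symmetrized central differences. In the scaled units, the difference step $n^{-1/4}$ gives an error of at most $1/(6\sqrt n)$ per column. Hence $\|B-\nabla^2f(a)\|\le1/6\le r^2$. ∎

**Remark 2.7.** If $4\ell^2\ge9L_gL^{-1/3}\epsilon^{-2/3}$, then $B=0$ is allowed in Step 1. Theorem 2.5 then recovers the Hessian-free order $\epsilon^{-5/3}$ of [3].

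## 3 A Matching Lower Bound

In this section, an algorithm sees $m_3$ only through evaluations, and may do unlimited computation between them. A Hessian evaluation also returns the value and the gradient. The letter $C$ denotes absolute constants.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\sigma,\Delta,\epsilon>0$, let $K$ be as in (2), and let $1\le h\le c_0K$ be an integer. Then there is a dimension $n$ such that the following holds. Suppose that a deterministic algorithm finds an $\epsilon$-stationary point of every model (1) on $\mathbb R^n$ with this $\sigma$ and with gap at most $\Delta$, using at most $h$ Hessian evaluations. Then it makes at least $c_0K^2/h$ first-order evaluations on one of these models.*

The proof follows the hidden-chain strategy of [4], from which we also take the shape of the potential $V$ below. The quadratic links are the classical worst-case functions of [9]. We use them to slow down first-order methods, which is the setting of [4, 13]. Two further ingredients are needed here: gates that hide later links from Hessian evaluations, and a conversion to the form (1) that keeps them hidden.

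### 3.1 A Quartic Chain with Gates

Fix integers $\ell,E\ge1$. Set $\beta=2^{-10}$ and $\delta=2^{-15}$, and let $w_*=2^\nu$ be the least power of two with $w_*\ge2^{22}\ell$.

Arrange nodes $1,\dots,M$ in $E$ consecutive blocks. Each block consists of

- $\nu$ *amplifiers*, of weights $2,4,\dots,w_*$, the last of which is the *gate* of the block;
- then $\ell$ pairs, each made of an *input* followed by an *output*, both of weight $1$.

Node $i$ has weight $w_i$ and carries one coordinate, which we write as $w_it_i$. Put $t_0=w_0=1$ and $t_{M+1}=w_{M+1}=0$. Note that $w_{i+1}\le2w_i$ and $\sum_iw_i\le CE\ell$.

Each pair $(i-1,i)$ is joined by a *wire*, which has $\ell-1$ further coordinates $z_1,\dots,z_{\ell-1}$. Set $z_0=t_{i-1}/\sqrt\ell$ and $z_\ell=t_i/\sqrt\ell$, and write $(Dz)_j=z_j-z_{j-1}$ for $1\le j\le\ell$. Let $\gamma=\ell\,t_{\rm gate}$, using the gate of the same block. The energy of the wire is

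$$W_i=\frac{\gamma^2}2\|Dz\|^2+\frac\delta2\sum_{j=1}^{\ell-1}z_j^2.$$

With $V(t)=t^4/4-t^3/3$, define

$$P=\sum_{i=1}^Mw_iV(t_i)-\beta\sum_{i\text{ not an output}}w_it_{i-1}^2t_i+\sum_{i\text{ an output}}W_i.$$

Order the coordinates as the nodes are ordered, inserting each wire between its two ends. Call the resulting vector $\xi\in\mathbb R^d$. A block has $b=\nu+\ell(\ell+1)\ge\ell^2$ coordinates, and $d=Eb$. Let $P_j$ be the homogeneous part of $P$ of degree $j$.

A list of indices is *local* if its two largest entries differ by at most $1$, and all its entries differ by at most $b$. We write $x\odot v=(xv^T+vx^T)/2$, and give symmetric matrices the Frobenius inner product.

**Lemma 3.2 (Structure of $P$).**

1. *$P_1$ is a multiple of $\xi_1$, and every monomial of $P_3$ has a local index list.*
2. *$P_4(\xi)=\frac14\|\mathcal A(\xi\xi^T)\|^2$ for a linear map $\mathcal A$ with $\|\mathcal A\|\le1$. If $\langle\mathcal A(e_i\odot e_j),\mathcal A(e_k\odot e_l)\rangle\ne0$, then $(i,j,k,l)$ is local.*
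3. *$P(0)=0$, $P\ge-CE\ell$, and $\xi^T\nabla P(\xi)\ge\|\xi\|^2/w_*-CE\ell$.*

*Proof.* Result 1 follows from the definition of $P$.

For Result 2, take as components of $\mathcal A(\xi\xi^T)$ the quadratic forms $\sqrt{w_i}\,t_i^2$ and $\sqrt2\,\gamma(Dz)_j$. A component of the first kind is a diagonal entry of $\xi\xi^T$, multiplied by a factor at most $1$. A component of the second kind combines two adjacent off-diagonal entries in the row of a gate, within its block. Its coefficients are at most $\sqrt2\ell/w_*$ in absolute value, and each entry is used at most twice. Both claims follow.

For Result 3, use $t_{i-1}^2|t_i|\le\frac23|t_{i-1}|^3+\frac13|t_i|^3$ and $w_i\le2w_{i-1}$. These give $P\ge\sum_iw_i(t_i^4/4-|t_i|^3)-1$. Euler's identity for homogeneous polynomials similarly gives

$$\xi^T\nabla P\ge\sum_iw_i(t_i^4-2|t_i|^3)-1+\delta\sum_{\rm wires}\sum_{j=1}^{\ell-1}z_j^2.$$

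Finally, use $t^4-2|t|^3\ge t^2-C$, $w_i\le w_*$ and $\delta\ge1/w_*$. ∎

**Lemma 3.3 (No early stationary points).** *If $\|\nabla P(\xi)\|\le\delta$, then $\xi_d\ge1/2$.*

*Proof.* **Eliminating the wires.** Fix $\gamma$ and minimize $W_i$ over the interior coordinates of its wire. By symmetry, the minimum has the form

$$\overline W(t_{i-1},t_i)=\tfrac\kappa2(t_{i-1}-t_i)^2+\tfrac{\kappa'}2(t_{i-1}^2+t_i^2).$$

Trying a constant $z$ gives $0\le\kappa'\le\delta/2$. Replacing $z$ by $|z|$ gives $\overline W(1,1)\le\overline W(1,-1)$, so $\kappa\ge0$. Cauchy–Schwarz gives $W_i\ge\frac12t_{\rm gate}^2(t_{i-1}-t_i)^2$, so $\kappa\ge t_{\rm gate}^2-\delta/4$.

Consider the direction with end values $(1,0)$ or $(0,1)$, extended to the interior by the minimizer. Clipping does not increase $W_i$, so its interior entries lie in $[0,\ell^{-1/2}]$, and its norm is at most $2$. Along this direction, the derivative of $W_i$ at any point equals the corresponding partial derivative of $\overline W$.

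Write $R_i=V'(t_i)-2\beta(w_{i+1}/w_i)t_it_{i+1}$. For each pair $(i-1,i)$, we have shown that

$$|V'(t_{i-1})-\beta t_{i-2}^2+\kappa(t_{i-1}-t_i)+\kappa't_{i-1}|\le2\delta, \tag{10}$$

$$|R_i+\kappa(t_i-t_{i-1})+\kappa't_i|\le2\delta. \tag{11}$$

For an amplifier $i$, direct differentiation gives

$$|R_i-\beta t_{i-1}^2+G_i|\le\delta. \tag{12}$$

Here $G_i=0$ unless $i$ is a gate. For a gate, $G_i=(\ell/w_*)\sum\gamma\|Dz\|^2$, where the sum is over the $\ell$ wires of its block.

**All $|t_i|$ are at most $2$.** Otherwise, take a node with largest modulus $\mu>2$. Multiply the expression in its inequality by the sign of its value. The terms involving $\kappa$, $\kappa'$ and $G_i$ are then nonnegative. The other terms add up to at least $\mu^3-\mu^2-5\beta\mu^2>2\delta$, a contradiction.

**A gate with $t_i<1/2$ has $G_i\le\delta$.** This is clear if $\gamma\le0$. Otherwise let $k=\lceil\gamma\rceil\le\ell$. In each wire, write $z=z^*+\zeta$, where $z^*$ is the minimizer with the same end values.

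Compare $z^*$ with the sum of two ramps, each falling linearly from one end value to zero in $k$ steps. A ramp starting from $t/\sqrt\ell$ has energy at most $\gamma t^2/\ell$. Therefore $2\overline W\le32\gamma/\ell$, and so $\gamma\|Dz^*\|^2\le32/\ell$.

Let $e$ be the gradient of $P$ with respect to the interior of this wire. Then

$$\gamma^2\|D\zeta\|^2+\delta\|\zeta\|^2=e^T\zeta.$$

This gives $\|\zeta\|\le\|e\|/\delta$ and $\gamma\|D\zeta\|\le\|e\|/\sqrt\delta$. Since $\|D\zeta\|\le2\|\zeta\|$, we obtain $\gamma\|D\zeta\|^2\le2\delta^{-3/2}\|e\|^2$. Summing over the wires, and using $\sum\|e\|^2\le\delta^2$, gives $G_i\le68\ell/w_*\le\delta$.

**Propagation along the chain.** Suppose that some amplifier or output has $t_i<1/2$, and take the first such node. Then

$$R_i\le-t_i^2/2+8\beta|t_i|\le32\beta^2=\delta.$$

Note also that $\beta/4=8\delta$. There are three cases.

- If $i$ is an amplifier, the expression in (12) is at most $\delta-8\delta+\delta=-6\delta$.
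- If $i$ is an output and $t_{i-1}>1$, then $t_{\rm gate}\ge1/2$ gives $\kappa\ge1/5$. The expression in (11) is at most $2\delta-1/10$.
- If $i$ is an output and $t_{i-1}\le1$, then $V'(t_{i-1})\le0$. The expressions in (10) and (11) add up to at most $\delta-8\delta+\delta=-6\delta$.

Each case contradicts (10)–(12). Hence $\xi_d=t_M\ge1/2$. ∎

### 3.2 Conversion to a Model of the Form $m_3$

Let $N=6d^2$ and $N'=N^2+d$. Fix an orthogonal projector $\Pi$ of rank $N/2$ on $\mathbb R^N$. Let $U\in\mathbb R^{N\times d}$ have orthonormal columns. We require the columns for wire interiors to lie in the range of $\Pi$, and those for nodes to lie in its kernel.

By Lemma 3.2(2), the form

$$\langle S,S'\rangle_U=2\langle S,S'\rangle-\langle\mathcal A(U^TSU),\mathcal A(U^TS'U)\rangle$$

is an inner product on symmetric $N\times N$ matrices. Let $\mathcal B$ be any linear isometry from this inner product space into $\mathbb R^{N'}$. For $s=(x,y)\in\mathbb R^N\times\mathbb R^{N'}$ and a parameter $Z\ge E\ell$, define

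$$m_3(s)=(P_1+P_3)(U^Tx)+\frac\delta2\|\Pi x\|^2+\frac{\|x\|^2}{2Z}+Z^8\|y\|^2-Z^4y^T\mathcal B(xx^T)+\frac12\|s\|^4. \tag{13}$$

This is a model (1) with $\sigma=2$.

**Lemma 3.4.** *Let $Z=C_1E\ell$, where $C_1$ is a sufficiently large absolute constant. Then (13) has gap at most $CE\ell$. If $\|\nabla m_3(x,y)\|\le\delta/2$, then $(U^Tx)_d\ne0$.*

*Proof.* The constants $C$ in this proof do not depend on $C_1$. Set $\xi=U^Tx$ and $R=Z^4y-\frac12\mathcal B(xx^T)$. Since $\|\mathcal B(xx^T)\|^2=2\|x\|^4-4P_4(\xi)$,

$$m_3=P(\xi)+\frac\delta2\|\Pi(x-U\xi)\|^2+\frac{\|x\|^2}{2Z}+\|R\|^2+\|x\|^2\|y\|^2+\frac12\|y\|^4.$$

The bound on the gap follows from Lemma 3.2(3).

Suppose that $\|\nabla m_3\|\le\delta/2$. Differentiating $m_3(\lambda x,\lambda^2y)$ at $\lambda=1$, and using Lemma 3.2(3) again, gives

$$\|x\|+\|y\|\ge\|\xi\|^2/w_*-CE\ell+\|x\|^2/Z+4\|R\|^2+4\|y\|^4.$$

Hence $\|x\|\le CZ$, $\|\xi\|\le C\sqrt{\ell Z}$ and $\|R\|\le C\sqrt Z$. The definition of $R$ then gives $\|y\|\le CZ^{-2}$. From $\nabla_ym_3=2Z^4R+2\|s\|^2y$, we deduce the sharper bound $\|R\|\le CZ^{-4}$. Finally,

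$$U^T\nabla_xm_3=\nabla P(\xi)+(Z^{-1}+2\|y\|^2)\xi-2U^T(\mathcal B^*R)x.$$

Thus $\|\nabla P(\xi)\|\le\delta/2+C\sqrt{\ell/Z}+CZ^{-3}\le\delta$ when $C_1$ is large. Lemma 3.3 applies. ∎

### 3.3 Proof of Theorem 3.1

We show first that an algorithm which reaches accuracy $\delta/2$ on all models (13) must, on one of them, make $Q_1$ first-order and $Q_2$ Hessian evaluations with

$$Q_1+bQ_2\ge d. \tag{14}$$

We construct $U$ and $\mathcal B$ while the algorithm runs. Let its queries be $(x_t,y_t)$. Put $k_0=0$. Let $k_t=k_{t-1}+1$ for a first-order query, and $k_t=k_{t-1}+b$ for a Hessian query.

Let $\mathcal S_t$ be the span of the matrices $x_ix_i^T$ for all $i\le t$, together with the matrices $x_i\odot v$ for all Hessian queries $i\le t$ and all $v\in\mathbb R^N$. After query $t$, we will have fixed the first $k_t$ columns of $U$ and the restriction of $\mathcal B$ to $\mathcal S_t$. We also keep a subspace $X\subseteq\mathbb R^N$, initially zero, to which every subsequently chosen column must be orthogonal.

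As long as $k_t<d$, query $t$ is processed as follows.

1. Write $y_t=\mathcal BS_t+n_t$, with $S_t\in\mathcal S_{t-1}$ and $n_t\perp\mathcal B(\mathcal S_{t-1})$.
2. Add $x_t$ and the range of $S_t$ to $X$. Then choose columns $k_{t-1}+1,\dots,k_t$ of $U$.
3. Extend $\mathcal B$ isometrically to $\mathcal S_t$. Map the orthogonal complement of $\mathcal S_{t-1}$ in $\mathcal S_t$ into the orthogonal complement of $\mathcal B(\mathcal S_{t-1})$ and $n_1,\dots,n_t$.

There is room for these choices. Indeed, there are fewer than $d$ such queries, and $S_t$ has rank at most $2(t-1)$, so $\dim X\le d^2$. At the end, $U$ and $\mathcal B$ are completed under the same orthogonality rules.

**The construction is consistent.** For every completion, $U^Tx_t$ and $U^TS_tU$ are already determined, and are supported on indices at most $k_{t-1}$. A local index list has two properties:

- **(a)** if all its entries but one are at most $k$, then the remaining entry is at most $k+1$;
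- **(b)** if one of its entries is at most $k$, then all are at most $k+b$.

By Lemma 3.2(2) and (a), the products $\langle x_ix_i^T,x_j\odot v\rangle_U$ for $i,j\le t$ involve only the first $k_t$ columns of $U$. By (b), so does every product involving $x_i\odot v$ with $i\le t$ a Hessian query. Thus the inner product on $\mathcal S_t$ is determined, and the third operation is well defined.

Moreover, $n_t$ is orthogonal to the range of the completed $\mathcal B$. Therefore

$$y_t^T\mathcal BS=\langle S_t,S\rangle_U\qquad\text{for all }S. \tag{15}$$

**The answers are determined.** Apart from known terms, the value and gradient of (13) involve only

- the value and gradient of $(P_1+P_3)(U^Tx)$ at $x_t$;
- the vector $\mathcal B(x_tx_t^T)$;
- the linear form $v\mapsto y_t^T\mathcal B(x_t\odot v)$.

The second item has been fixed. By (15), Lemma 3.2 and (a), the other two use only the first $k_{t-1}+1$ columns of $U$.

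A Hessian involves, in addition, the matrix $U\nabla^2P_3(U^Tx_t)U^T$, the map $v\mapsto\mathcal B(x_t\odot v)$, and the form $(v,v')\mapsto y_t^T\mathcal B(v\odot v')$. Again the second item has been fixed. By (15), Lemma 3.2 and (b), the others use only the first $k_{t-1}+b$ columns. So the answers are correct for every completion.

**Conclusion.** If the algorithm makes a query with $k_t\ge d$, complete the construction before that query. Then (14) holds on the resulting model. Otherwise the algorithm stops with $k_t<d$ and outputs some $(x,y)$. Add $x$ to $X$ and complete the construction. Then $(U^Tx)_d=0$, and the output is incorrect by Lemma 3.4. This proves (14).

Now replace (13) by $\alpha m_3(s/\varrho)$, where $2\alpha\varrho^{-4}=\sigma$ and $\alpha\delta/(2\varrho)=\epsilon$. Then $\alpha$ is an absolute multiple of $\epsilon^{4/3}\sigma^{-1/3}$. Hence the gap is at most $\Delta$ whenever $E\ell\le c_1K$, for an absolute $c_1>0$.

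For $h\le c_1K/2$, choose $E=2h$ and $\ell=\lfloor c_1K/(2h)\rfloor\ge c_1K/(4h)$. Since $Q_2\le h$, (14) gives

$$Q_1\ge bh\ge h\ell^2\ge\frac{c_1^2K^2}{16h}.\qquad∎$$

**Remark 3.5.** The dimension and the coefficient norms of (13) are polynomial in $K$. Hence $\Lambda=\mathcal O(\log K)$ on these models, and Theorems 2.5 and 3.1 agree on them up to this factor. Theorem 3.1 does not exclude bounds that depend polynomially on $L_g$, such as the one in Remark 2.7. A large dimension is also necessary, because $n+1$ Hessians determine $T$.

## 4 Conclusions and Future Work

We have determined, up to one logarithm, how first-order evaluations can be exchanged for Hessian evaluations when a deterministic method seeks a stationary point of $m_3$. The product of the two counts is of order $\sigma^{2/3}\Delta^2\epsilon^{-8/3}$. This improves the QQR bound in both counts at once, and it allows the number of factorizations to fall polynomially below the order $\epsilon^{-4/3}$. The upper bound also covers inexact Hessians and general objectives with a Lipschitz third derivative.

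We have not removed the logarithm or proved the lower bound for randomized methods. The constants in Algorithm 1 were chosen for ease of verification, and we report no numerical experiments. An adaptive choice of $\ell$ would be a natural first step towards a practical AR3 solver of this type.
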